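# Exact sampling of a relativistic gas with given energy and momentum

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider $n$ relativistic particles in $\mathbb{R}^d$, $d\ge 2$, with arbitrary nonnegative masses, whose total energy and momentum are fixed above threshold. Two laws are standard for such a system: independent Maxwell-Jüttner momenta conditioned on the totals, and the uniform law on Lorentz-invariant phase space. We show that both can be sampled exactly in expected time $O(nd)$, set-up included, when real arithmetic and elementary functions have unit cost. The implied constant is absolute, so the bound is uniform over masses, energies, momenta, particle numbers and dimensions. For the invariant law with $d\ge3$, the rejection loop needs fewer than three iterations on average when its one tuning parameter is chosen optimally.

KEYWORDS AND PHRASES. Random variate generation. Rejection method. Expected time analysis. Maxwell-Jüttner distribution. Microcanonical ensemble. Lorentz-invariant phase space. Generalized inverse gaussian distribution.

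MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 65C10. Secondary 65C05, 68U20, 82B30.

## 1. Introduction

A particle of mass $m_i\ge0$ and momentum $p_i\in\mathbb{R}^d$ has energy $E_i=\sqrt{m_i^2+|p_i|^2}$. At inverse temperature $\beta$, its momentum has the Maxwell-Jüttner density, which is proportional to $e^{-\beta E_i}$. In an isolated system of $n\ge 2$ particles, however, the total energy $E$ and the total momentum $P$ are fixed. We assume throughout that $d\ge2$ and that the totals are above threshold, that is, $E>\sqrt{(\sum_i m_i)^2+|P|^2}$. For $\sigma\in\{0,1\}$, let $\Pi_\sigma$ be the probability measure proportional to

$$\delta\Big(E-\sum_i E_i\Big)\,\delta\Big(P-\sum_i p_i\Big)\prod_{i=1}^n E_i^{\sigma-1}\,dp_i . \tag{1}$$

The law $\Pi_1$ is that of independent Maxwell-Jüttner momenta conditioned on the totals. It is the microcanonical relativistic gas, which underlies statistical models of particle production since Fermi (1950). The law $\Pi_0$ is the uniform distribution on Lorentz-invariant phase space, the reference measure for decays and collisions.

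Our aim is an exact generator for (1) whose cost is proportional to the size of its output. Arithmetic operations and comparisons on real numbers, evaluations of elementary functions, and uniform random variates each cost one unit. The main result, Theorem 3, says that $\Pi_0$ and $\Pi_1$ can both be sampled in expected time at most $Cnd$, where $C$ is an absolute constant. No precomputation is needed, so all inputs may change from one call to the next. The algorithm for $\Pi_0$ is only a few lines long. Theorem 1 shows that with the best value of its tuning parameter, it halts after fewer than $2.85$ iterations on average when $d\ge3$, and fewer than $5.48$ when $d=2$.

For a single unconstrained particle, uniformly fast generators in $\mathbb{R}^3$ were given by Canfield, Howard and Liang (1987) and Swisdak (2013), and Zenitani (2015) treated drifting distributions. Devroye (2025), whose note is our starting point, obtained a generator for the radius that is uniformly fast in both temperature and dimension.

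The classical generator for $\Pi_0$ is the sequential decay method described by James (1968), which produces weighted samples. The RAMBO algorithm of Kleiss, Stirling and Ellis (1986) samples $\Pi_0$ exactly in linear time when all masses are zero. With masses it too returns weights, as do the methods of Block (1992), Kleiss and Stirling (1992) and Plätzer (2013). See Heimel, Mattelaer and Winterhalder (2026) for current practice. Weights can be removed by rejection, but Mereš et al. (2011) report that the standard generators lose efficiency quickly when much of the energy is in the masses, and they turn to a Markov chain. The law $\Pi_1$ has been simulated by Markov chains and importance sampling (Werner and Aichelin, 1995; Becattini and Ferroni, 2004; Oliinychenko and Koch, 2019). We know of no earlier exact method for either law with a linear time bound that is uniform over the masses and the energy, even for $d=3$.

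## 2. A change of variables

Rotate $P$ onto the last coordinate axis, boost along that axis to the frame in which the total momentum vanishes, and take $\sqrt{E^2-|P|^2}$ as the unit of mass. In that frame we use light-front coordinates (Dirac, 1949; Brodsky, Pauli and Pinsky, 1998). Let $k_i\in\mathbb{R}^{d-1}$ consist of the first $d-1$ coordinates of the $i$-th momentum. Let $y_i$ and $u_i$ be the energy plus and minus the last coordinate. Then

$$u_i=\frac{m_i^2+|k_i|^2}{y_i},\qquad \frac{dp_i}{E_i}=\frac{dy_i\,dk_i}{y_i}.$$

Set $\varepsilon=(E-|P|)/(E+|P|)\in(0,1]$. The boost is undone by replacing $(y_i,u_i)$ by $(y_i/\sqrt\varepsilon,\sqrt\varepsilon\,u_i)$. The energy in the original frame is therefore a constant multiple of

$$w_i(y_i,k_i)=y_i+\varepsilon\,\frac{m_i^2}{y_i}+\varepsilon\,\frac{|k_i|^2}{y_i}. \tag{2}$$

It suffices to generate the pairs $(y_i,k_i)$. The constraints are now $\sum y_i=\sum u_i=1$ and $\sum k_i=0$.

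The case $n=2$ is easy. In the rest frame, the momenta are opposite and have a known length $|p|$ and known energies $E_1,E_2$. A uniform direction gives $\Pi_0$. Accepting it with probability $w_1w_2/(4E_1E_2)$ gives $\Pi_1$. This succeeds with probability at least $1/8$, since $w_1w_2\ge y_1y_2$ and $\mathbf{E}\,y_1y_2=E_1E_2-|p|^2/d\ge E_1E_2/2$.

From here on, $n\ge3$. We write

$$a=\frac{d-1}{2},\qquad N=(n-1)a\ge1,\qquad \mu=\sum_i m_i,\qquad \tau=1-\mu\in(0,1].$$

For $x$ in the open simplex $\{x_i>0,\ \sum x_i=1\}$, define

$$S=S(x)=\sum_i\frac{m_i^2}{x_i}.$$

By the Cauchy-Schwarz inequality, $\inf S=\mu^2<1$. The vectors $\omega\in(\mathbb{R}^{d-1})^n$ with $\sum\sqrt{x_i}\,\omega_i=0$ form a subspace of dimension $2N$. Let $\mathbb{S}_x$ be its unit sphere. Let $\lambda$ be the finite measure on pairs $(x,\omega)$ under which $x$ has density $\prod x_i^{a-1}$ and, given $x$, $\omega$ has the uniform distribution on $\mathbb{S}_x$. We read $s_+^0$ as the indicator of $s>0$.

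LEMMA 1. *Let $(x,\omega)$ have a density with respect to $\lambda$ that is proportional to*

$$(1-S)_+^{N-1}\prod_{i=1}^n\Big(x_i+\varepsilon\frac{m_i^2}{x_i}+\varepsilon(1-S)|\omega_i|^2\Big)^{\sigma}. \tag{3}$$

*Then the momenta with coordinates*

$$y_i=x_i,\qquad k_i=\sqrt{x_i(1-S)}\;\omega_i \tag{4}$$

*have law $\Pi_\sigma$.*

Proof. The first constraint puts $y=x$ on the simplex. Substitute $k_i=\sqrt{x_i}\,\xi_i$, so that $dk_i/x_i=x_i^{a-1}d\xi_i$. Since $(\sqrt{x_1},\dots,\sqrt{x_n})$ is a unit vector, $\delta(\sum\sqrt{x_i}\,\xi_i)\,d\xi$ is Lebesgue measure on the subspace above. In polar coordinates $\xi=\sqrt r\,\omega$, it equals $(\pi^N/\Gamma(N))\,r^{N-1}dr$ times the uniform distribution on $\mathbb{S}_x$. The remaining constraint is $\delta(1-S-r)$. Multiplying by the weights (2) yields (3). □

We also need the generalized inverse gaussian law $\mathrm{GIG}(\nu,c)$, where $\nu\ge1/2$ and $c\ge0$. Its density is

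$$\frac{z^{\nu-1}e^{-z-c/z}}{I_\nu(c)},\qquad z>0.$$

Here $I_\nu(c)=2c^{\nu/2}K_\nu(2\sqrt c)$ for $c>0$, with $K_\nu$ the Macdonald function, and $I_\nu(0)=\Gamma(\nu)$. Its mean is $g_\nu(c)=I_{\nu+1}(c)/I_\nu(c)$. It can be sampled in expected time bounded uniformly in $\nu$ and $c$, without evaluating Bessel functions (Devroye, 2014). For $c=0$ it is a gamma law. We write $\gamma_s(t)=t^{s-1}e^{-t}/\Gamma(s)$ for $t>0$, set $\gamma_s(t)=0$ for $t\le0$, and put $\gamma^*=\sup_t\gamma_N(t)$.

Two published facts about log-concave functions will be used. First, integrating out some of the variables preserves log-concavity (Prékopa, 1973). Second, if $X$ has a log-concave density $f$ on $\mathbb{R}^s$, then $\operatorname{Var}\log f(X)\le s$. This varentropy bound is due to Nguyen and to Wang; see Fradelizi, Madiman and Wang (2016, Theorem 2.3).

LEMMA 2. *Let $2\nu$ be a positive integer. Let $Z$ be $\mathrm{GIG}(\nu,c)$, and set $Z'=c/Z$, $g=g_\nu(c)$ and $\varphi(\alpha)=g_\nu(\alpha^2)-\alpha$.*

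*(a) $\mathbf{E}Z'=g-\nu\ge c/g$. In particular, $g\ge\nu/2+\sqrt{c+\nu^2/4}$.*

*(b) $\operatorname{Var}Z\le g$, $\operatorname{Var}Z'\le g-\nu$, and $\operatorname{Var}(Z+Z')\le\nu$.*

*(c) $g_\nu'(c)\ge1/(2g)$ for $c>0$.*

*(d) $\nu/2\le\varphi(\alpha)\le\nu$ for $\alpha\ge0$, and $-\nu/2\le\alpha\varphi'(\alpha)\le0$ for $\alpha>0$.*

Proof. Integration by parts gives $\mathbf{E}[(Z-Z'-\nu)h(Z)]=\mathbf{E}[Zh'(Z)]$. With $h(z)=1$, $z$ and $c/z$ in turn, we obtain

$$\mathbf{E}(Z-Z')=\nu,\qquad \operatorname{Cov}(Z-Z',Z)=g,\qquad \operatorname{Cov}(Z'-Z,Z')=g-\nu .$$

Part (a) follows by Jensen's inequality. The first two bounds in (b) follow because $\operatorname{Cov}(Z,Z')\le0$. We also see that $\operatorname{Var}(Z-Z')=2g-\nu$.

Write $c=\alpha^2$. Consider a particle of mass $2\alpha$ in $\mathbb{R}^{2\nu+1}$ whose law is proportional to $e^{-E_1}dp_1/E_1$, and let $T=E_1-2\alpha$ be its kinetic energy. Light-front coordinates with $y=2Z$ show that $T$ is distributed as $Z+Z'+G-2\alpha$, where $G$ is an independent gamma $(\nu)$ variable. Polar coordinates show that $T$ has density proportional to

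$$\big(z(z+4\alpha)\big)^{\nu-1/2}e^{-z},\qquad z>0. \tag{5}$$

This is a marginal of the density proportional to $e^{-z}$ on the convex set

$$\{(z,\xi)\in[0,\infty)\times\mathbb{R}^{2\nu-1}:\ |\xi|^2\le z(z+4\alpha)\}.$$

The varentropy bound gives $\operatorname{Var}T\le2\nu$, and so $\operatorname{Var}(Z+Z')\le\nu$. Hence

$$c\,g_\nu'(c)=-\operatorname{Cov}(Z,Z')=\frac{\operatorname{Var}(Z-Z')-\operatorname{Var}(Z+Z')}{4}\ge\frac{g-\nu}{2}\ge\frac{c}{2g},$$

which is (c).

Finally, $\mathbf{E}T=2\varphi(\alpha)$. The ratio of (5) for a larger $\alpha$ to (5) for a smaller $\alpha$ is nonincreasing in $z$. Thus $\varphi$ is nonincreasing, and $\varphi\le\varphi(0)=\nu$. By (a), $\varphi\ge\nu/2$. By the last display, $\alpha\varphi'(\alpha)=2c\,g_\nu'(c)-\alpha\ge\varphi(\alpha)-\nu\ge-\nu/2$. □

## 3. A simple algorithm for the invariant law

For independent thermal particles, the relative transverse motion contributes a scaled gamma $(N)$ variable to $\sum u_i$. We generate only the longitudinal variables, compute the value $t$ that the gamma variable must take for the system to have mass one, and accept with probability proportional to its density at $t$. Tests of this form are the basis of probabilistic divide-and-conquer (Arratia and DeSalvo, 2016). The other $d$ constraints are removed at no cost by Lorentz invariance, as in RAMBO.

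the algorithm for $\Pi_0$

```
input: masses m_1, ..., m_n, dimension d, tuning parameter b > 0
repeat  generate independent Z_i ~ GIG(a, b² m_i²), 1 ≤ i ≤ n
        Z ← Σ Z_i
        t ← b² (1/Z − Σ m_i²/Z_i)
        Accept with probability γ_N(t)/γ*
until Accept
x_i ← Z_i/Z
generate independent standard normal vectors ξ_i in R^(d−1)
ω_i ← ξ_i − √x_i Σ_j √x_j ξ_j, and rescale ω to unit length
return the momenta (4)
```

Define $V(s)=\int(s-S)_+^{N-1}\,d\lambda$.

THEOREM 1. *Let $n\ge3$ and $d\ge2$. For every $b>0$, the output of the algorithm has law $\Pi_0$, and the expected number of iterations is $1/A(b)$, where*

$$A(b)=\frac{V(1)}{\Gamma(N)\gamma^*}\cdot\frac{b^{2N-2}\,I_{a+1}(b^2)}{\prod_i I_a(b^2m_i^2)}. \tag{6}$$

*For all masses and all totals above threshold,*

$$\inf_{b>0}\frac1{A(b)}\le\gamma^*\sqrt{12(2n-1)a}.$$

*The right side is at most $\sqrt{60}/e<2.85$ when $d\ge3$, and at most $\sqrt{30}<5.48$ when $d=2$. It tends to $\sqrt{12/\pi}<1.96$ as $n\to\infty$.*

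Proof. Put $c=b^2$. The proposal $(x,Z)$ has density

$$\frac{\prod_i x_i^{a-1}\;Z^{na-1}\,e^{-Z-cS/Z}}{\prod_i I_a(cm_i^2)} .$$

Since $t=c(1-S)/Z$ and $na-N=a$, multiplication by $\gamma_N(t)$ changes the numerator into

$$\frac{c^{N-1}}{\Gamma(N)}\;\prod_i x_i^{a-1}\,(1-S)_+^{N-1}\;\cdot\;Z^{a}e^{-Z-c/Z}.$$

The variables separate. Lemma 1 gives exactness, and integration gives (6).

For the bound, let $G$ be an independent gamma $(N)$ variable, and set

$$U=G+\sum_i\frac{cm_i^2}{Z_i},\qquad R=ZU=cS+ZG .$$

Given $(x,Z)$, the density of $R$ at $r$ is $Z^{-1}\gamma_N((r-cS)/Z)$. By the same computation as above, $(Z,R)$ has density proportional to $V(r/c)\,z^{a-1}e^{-z-r/z}$. So, given $R=r$, the variable $Z$ is $\mathrm{GIG}(a,r)$. If $f$ is the density of $R$, then

$$J(r)\stackrel{\text{def}}{=}\mathbf{E}\,\gamma_N\Big(\frac{r-cS}{Z}\Big)=f(r)\,g_a(r).$$

The function $J$ is proportional to $V(r/c)\,I_{a+1}(r)$, and $J(c)=\gamma^*A(b)$.

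We next choose $c$ so that $J$ is maximal at $r=c$. By Prékopa's theorem,

$$I_{a+1}(e^s)=\int\exp\big((a+1)\zeta-e^\zeta-e^{s-\zeta}\big)\,d\zeta$$

is log-concave in $s$. The same holds for $V(e^s)$. Indeed, the substitution $x_i=e^{\zeta_i}/\sum_je^{\zeta_j}$, with $\zeta_n=0$, gives

$$V(e^s)=e^{(N-1)s}\int\prod_i x_i^a\;(1-Se^{-s})_+^{N-1}\,d\zeta_1\cdots d\zeta_{n-1},$$

where each $\log x_i$ is concave in $\zeta$, and $Se^{-s}=\sum_{i,j}m_i^2e^{\zeta_j-\zeta_i-s}$ is convex in $(\zeta,s)$.

If $N=1$ and all masses vanish, then $A(b)=\mathbf{E}e^{-c/Z}\to1$ as $b\to0$, and the bound holds. In every other case, $V$ is positive and strictly increasing on $(\mu^2,\infty)$. The concave function $\log V(e^s)$ then has a supergradient $\theta>0$ at $s=0$. The derivative of $\log I_{a+1}(e^s)$ at $e^s=c$ is $-c/g_a(c)$. By Lemma 2(d), $c/g_a(c)$ takes every positive value, so we can choose $c$ with $c/g_a(c)=\theta$. For this choice, $J(r)\le J(c)$ for all $r$.

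Now consider the random variable $g_a(R)$. By Lemma 2(c), its density at the point $g_a(r)$ is

$$\frac{f(r)}{g_a'(r)}\le2f(r)g_a(r)\le2J(c).$$

A density bounded by $B$ has variance at least $1/(12B^2)$. On the other hand, $\mathbf{E}[Z+U\mid R]=2g_a(R)-a$ by Lemma 2(a). Using Lemma 2(b), we conclude that

$$\frac{1}{48J(c)^2}\le\operatorname{Var}g_a(R)\le\frac{\operatorname{Var}(Z+U)}{4}\le\frac{na+N}{4}=\frac{(2n-1)a}{4}.$$

This is the asserted bound.

For the numerical values, note that $12(2n-1)a\le30N$. The quantity $\gamma^*\sqrt N$ equals $1$ for $N=1$ and $\sqrt2/e$ for $N=2$. For $N>1$, Stirling's formula shows that it is at most $\sqrt{N/(2\pi(N-1))}$, with asymptotic equality. This upper bound is below $1$ for $N\ge3/2$ and below $\sqrt2/e$ for $N\ge3$. When $d\ge3$, either $N=2$ or $N\ge3$. □

The unknown integral $V(1)$ enters (6) only as a constant factor. A good $b$ can therefore be found by maximizing an explicit function of one variable. Theorem 1 does not count the cost of that step; Section 5 shows how to do without it.

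## 4. An advanced algorithm for the Maxwell-Jüttner gas

The weights (2) are not Lorentz invariant, so for $\sigma=1$ we can no longer boost to the rest frame for free. We pair each boost with its opposite instead. The combined weight of the pair dominates the weight without the boost, up to an explicit factor, and this allows an exact correction. The resulting tests resemble the rule of Barker (1965), but no Markov chain is involved.

Let $b_1,b_2>0$, and set

$$b=\sqrt{b_1b_2},\qquad \Delta=b_1-b_2,\qquad \rho=\frac{b_2}{b_2+\varepsilon b_1}.$$

We propose independent particles with laws proportional to

$$(y_i+\varepsilon u_i)\,e^{-b_1y_i-b_2u_i}\,\frac{dy_i\,dk_i}{y_i}. \tag{7}$$

These are drifting Maxwell-Jüttner laws. Exchanging $b_1y_i$ and $b_2u_i$ preserves the measure $dy_i\,dk_i/y_i$, so the two terms of (7) have relative masses $\rho$ and $1-\rho$. Each term is a normal mixture of the kind introduced by Barndorff-Nielsen (1977). To sample (7), let $Z_i$ be $\mathrm{GIG}(a+1,b^2m_i^2)$, let $\xi_i$ be an independent standard normal vector in $\mathbb{R}^{d-1}$, and set

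$$\begin{cases} y_i=Z_i/b_1,\quad k_i=\sqrt{y_i/(2b_2)}\;\xi_i & \text{with probability }\rho,\\[2pt] u_i=Z_i/b_2,\quad k_i=\sqrt{u_i/(2b_1)}\;\xi_i & \text{with probability }1-\rho .\end{cases} \tag{8}$$

The missing coordinate follows from $y_iu_i=m_i^2+|k_i|^2$.

the algorithm for $\Pi_1$

```
input: masses m_1, ..., m_n, dimension d, ε, tuning parameters b_1, b_2 > 0
repeat  generate independent (y_i, k_i), 1 ≤ i ≤ n, by (8)
        Y ← Σ y_i,  η ← log Y,  v ← (Σ k_i)/Y,  k°_i ← k_i − y_i v
        define F(z) = Π w_i(y_i, k°_i + y_i z)
        q ← exp(−n |v|² max(1, Y²)/8)
        A_1 ← 2 q F(0)/(F(v) + F(−v))
        give each i, independently, the label 1, 2 or 3 with
              probabilities proportional to y_i, ε m_i²/y_i, ε |k°_i|²/y_i
        j ← number of labels 1,  ℓ ← number of labels 3
        t ← b_2 (1/Y − Σ m_i²/y_i)
        A_2 ← γ_(N+ℓ)(t)/γ*
        χ ← (2j − n + a + 1) η − Δ sinh η
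        A_3 ← 1/cosh χ
        Accept with probability A_1 A_2 A_3
until Accept
x_i ← y_i/Y
ω_i ← k°_i/√y_i, and rescale ω to unit length
return the momenta (4)
```

The factors $A_1$, $A_2$ and $A_3$ deal with the transverse momentum, the total mass and the longitudinal boost, respectively. No gamma function has to be evaluated, since $A_2$ involves only the ratio $\Gamma(N+\ell)/\Gamma(N)=N(N+1)\cdots(N+\ell-1)$. One iteration takes expected time $O(nd)$.

LEMMA 3. *For fixed $y>0$ and $k$, the function $z\mapsto\log w_i(y,k+yz)$ has gradient of length at most $1$, and the eigenvalues of its Hessian are at least $-1/4$.*

Proof. Up to a translation and an additive constant, the function is $\log(c+\varepsilon|z|^2)$ with $c=1+\varepsilon m_i^2/y^2\ge1$. Its gradient has length at most $\sqrt{\varepsilon/c}$. With $s=\varepsilon|z|^2$, the least eigenvalue of its Hessian is $2\varepsilon(c-s)/(c+s)^2\ge-\varepsilon/(4c)$. □

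THEOREM 2. *Let $n\ge3$ and $d\ge2$. For all $b_1,b_2>0$, the numbers $A_1,A_2,A_3$ lie in $[0,1]$, and the output of the algorithm has law $\Pi_1$.*

Proof. By Lemma 3,

$$\frac{F(v)+F(-v)}2\ge\sqrt{F(v)F(-v)}\ge F(0)\,e^{-n|v|^2/8}\ge qF(0),$$

so $A_1\le1$. The density $\gamma_{N+\ell}$ is the convolution of $\gamma_N$ with a probability measure, so $A_2\le1$. Clearly $A_3\le1$.

Set $r=\sum|k_i^\circ|^2/y_i$ and $\kappa=\sqrt Y\,v$. Then

$$y_i=Yx_i,\qquad \frac{k_i}{\sqrt{y_i}}=\sqrt r\,\omega_i+\sqrt{x_i}\,\kappa ,$$

and the second formula is an orthogonal decomposition in $(\mathbb{R}^{d-1})^n$. As in Lemma 1, the law of the proposal is proportional to

$$F(v)\;Y^{na-1}r^{N-1}\exp\Big(-b_1Y-b_2\Big(\frac SY+r+|\kappa|^2\Big)\Big)\,dY\,dr\,d\kappa\,d\lambda(x,\omega). \tag{9}$$

Fix a labeling. We multiply (9) by the probability of that labeling and by $A_1A_2A_3$, and integrate over $(\kappa,r,Y)$. Factors that do not depend on $x$, $\omega$ or the labeling are dropped.

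Every factor other than $F(v)$ is even in $\kappa$. We may therefore replace $F(v)A_1$ by its even part, which is $qF(0)$. The product of $F(0)$ and the probability of the labeling is

$$Y^{2j-n+\ell}\,r^{\ell}\,B,\qquad\text{where } B=\prod_{\text{label }1}x_i\;\prod_{\text{label }2}\frac{\varepsilon m_i^2}{x_i}\;\prod_{\text{label }3}\varepsilon|\omega_i|^2 .$$

The integral over $r$ contributes $\Gamma(N+\ell)\,b_2^{-N-\ell}$. Since $t=b_2(1-S)/Y$,

$$\Gamma(N+\ell)\,b_2^{-N-\ell}\,e^{-b_2S/Y}\,\gamma_{N+\ell}(t)=\frac1{b_2}\Big(\frac{1-S}{Y}\Big)_+^{N+\ell-1}e^{-b_2/Y}.$$

Collecting the powers of $Y$ and using $dY=Y\,d\eta$, we are left with

$$B\,(1-S)_+^{N+\ell-1}\iint q\,e^{-b_2|\kappa|^2}\;Y^{2j-n+a+1}e^{-b_1Y-b_2/Y}A_3\;d\eta\,d\kappa .$$

Here

$$Y^{2j-n+a+1}e^{-b_1Y-b_2/Y}A_3=e^{-(b_1+b_2)\cosh\eta}\,\frac{e^{\chi}}{\cosh\chi}=e^{-(b_1+b_2)\cosh\eta}\,(1+\tanh\chi).$$

The function $\chi$ is odd in $\eta$, while $q=\exp(-n|\kappa|^2e^{|\eta|}/8)$ is even in $\eta$ for fixed $\kappa$. The term with $\tanh\chi$ thus integrates to zero, and the double integral is a positive constant that does not depend on $j$.

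Summing $B(1-S)_+^{N+\ell-1}$ over all labelings gives (3) with $\sigma=1$. Lemma 1 concludes the proof. □

## 5. A choice of temperature

Both algorithms are exact for all values of their tuning parameters, so these parameters may be random. We use this freedom to find good values in time $O(nd)$. The two cases are treated together, with

$$\nu=a+\sigma,\qquad L=n\nu .$$

Note that $L-N=a+\sigma n$, $N\le L\le4.5N$, $n\le3N$ and $L\le nd$.

For $b>0$, let $z$ be the positive solution of

$$b\Big(z-\frac1z\Big)=a+\sigma n\,\frac{1-\varepsilon z^2}{1+\varepsilon z^2}, \tag{10}$$

and set $b_1=bz$ and $b_2=b/z$. The left side of (10) increases from $-\infty$ to $\infty$, while the right side is bounded, nonincreasing, and positive at $z=1$. So the solution is unique and exceeds $1$. It is a root of a quartic, and Ferrari's formula gives it in constant time. Equation (10) says that

$$\Delta=a+\sigma n(2\rho-1).$$

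As $b$ grows, $z$ decreases. Hence $\Delta$ is nondecreasing and $\Delta/b=z-1/z$ is decreasing, so that

$$0<\Delta\le L-N,\qquad 0\le\frac{d\Delta}{db}\le\frac\Delta b. \tag{11}$$

The mismatch between the proposal and the constraints will be measured by

$$D(b)=\sqrt{b^2+\Delta^2/4}+\frac{L-N}{2}-\sum_ig_\nu(b^2m_i^2).$$

The square root is $(b_1+b_2)/2$. Define

$$b_-=\max\Big(\frac{N}{2\tau},\sqrt{\frac{NL}{1-\mu^2}}\Big),\qquad b_+=\frac L\tau .$$

LEMMA 4. *The function $D$ has a root $b^*$ in $[b_-,b_+]$, and $0.3\,\tau\le D'\le7\tau$ on that interval.*

Proof. By Lemma 2(a), Minkowski's inequality and Lemma 2(d),

$$\frac L2+\sqrt{b^2\mu^2+\frac{L^2}{4}}\le\sum_ig_\nu(b^2m_i^2)\le b\mu+L .$$

Together with (11), this gives

$$b\tau-L<D(b)\le\sqrt{b^2+\frac{(L-N)^2}{4}}-\sqrt{b^2\mu^2+\frac{L^2}{4}}-\frac N2\le b\tau-\frac N2 .$$

So $D$ has a root between $N/(2\tau)$ and $b_+$. At a root, the middle inequality implies

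$$b^2+\frac{(L-N)^2}4\ge b^2\mu^2+\frac{(L+N)^2}4,$$

that is, $b^2(1-\mu^2)\ge NL$. The root is thus at least $b_-$.

Since $1\le L/N\le4.5$, we have $(L-N)^2\le2.8NL$. For $b\ge b_-$, it follows that $\Delta^2/(4b^2)\le0.7(1-\mu^2)\le1.4\tau$. Now

$$D'(b)=\frac{b+\Delta\Delta'/4}{\sqrt{b^2+\Delta^2/4}}-\mu-\sum_{i:\,m_i>0}m_i\varphi'(bm_i).$$

By (11), the first term lies between $1-0.7\tau$ and $1+1.4\tau$. By Lemma 2(d), the last term, taken with its minus sign, lies between $0$ and $L/(2b)\le4.5\tau$. □

We locate $b^*$ by the method of Robbins and Monro (1951). Pick an index $i$ uniformly, set $\alpha=bm_i$, generate a $\mathrm{GIG}(\nu,\alpha^2)$ variate $Z$, and form

$$\widehat D(b)=\sqrt{b^2+\Delta^2/4}+\frac{L-N}{2}-b\mu-\frac n2\Big(\frac{(Z-\alpha)^2}{Z}+\nu\Big).$$

Given $i$, the quantity $((Z-\alpha)^2/Z+\nu)/2$ has mean $\varphi(\alpha)\in[\nu/2,\nu]$ and variance at most $\nu/4$, by Lemma 2. So $\widehat D(b)$ has mean $D(b)$ and variance at most $n^2(\nu/4+\nu^2/16)\le L^2$. It is generated in constant expected time.

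the tuning step

```
b ← b_−
for h = 28, 29, ..., 28 + nd do
        generate a fresh copy of D̂(b)
        b ← the point of [b_−, b_+] nearest to b − 4 D̂(b)/(τ h)
return b, and b_1, b_2 as given by (10)
```

LEMMA 5. *The tuning step takes expected time $O(nd)$. With probability at least $1/2$, its output satisfies*

$$b\in[b_-,b_+],\qquad |D(b)|\le65\sqrt L . \tag{12}$$

Proof. The time bound is clear. Let $\delta_h$ be the value of $\tau^2\mathbf{E}(b-b^*)^2$ before step $h$, so that $\delta_{28}\le L^2$. By Lemma 4, $D(b)=s\tau(b-b^*)$ for some $s\in[0.3,7]$, and then $0\le1-4s/h\le1-1/h$. Projection on $[b_-,b_+]$ does not increase the distance to $b^*$. Therefore

$$h^2\delta_{h+1}\le(h-1)^2\delta_h+16L^2 .$$

With $K=28+nd\ge L$, summation gives $K^2\delta_{K+1}\le27^2L^2+16KL^2\le43KL^2$. Thus $\mathbf{E}D(b)^2\le49\,\delta_{K+1}\le2107L$. Apply Markov's inequality. □

LEMMA 6. *There is an absolute constant $c_0>0$ such that, whenever (10) and (12) hold, one iteration of the algorithm for $\Pi_\sigma$ is accepted with probability at least $c_0$.*

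Proof. When $\sigma=0$, define $(y_i,k_i)$ from the variates $Z_i$ of the simple algorithm by the first line of (8), using auxiliary normal vectors. Put $\ell=0$ and $A_1=A_3=1$. The two definitions of $t$ then agree. In both cases, $Z_i$ is $\mathrm{GIG}(\nu,b^2m_i^2)$ and the acceptance probability is $\mathbf{E}[A_1A_2A_3]$. From $b\ge N/2$ and $\Delta\le3.5N$, we get

$$\frac N{16}\le\frac b8\le b_2\le b\le b_1\le8b . \tag{13}$$

Suppose that the acceptance probability tends to zero along some sequence of inputs that satisfy (10) and (12). Passing to a subsequence, we may assume that $\sigma$ is fixed, and that either $N\to\infty$ or both $n$ and $d$ are fixed. We rule out each possibility.

*Case 1: $N\to\infty$.* We write $X=O_P(s)$ when $X/s$ is tight along the sequence.

We begin with the totals. By (8), the numbers $b_1y_i$ and $b_2u_i$ are, in some order, $Z_i$ and $b^2m_i^2/Z_i+|\xi_i|^2/2$. Here $|\xi_i|^2/2$ is gamma $(a)$. Write $g_i=g_\nu(b^2m_i^2)$ and $H=\sum_i(b_1y_i+b_2u_i)$. Lemma 2, equation (10) and the definition of $D$ give

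$$\mathbf{E}\,b_1Y=\sum_i g_i-\sigma n(1-\rho)=b_1-D(b),\qquad \operatorname{Var}(b_1Y)\le\sum_i g_i+\frac n4=O(b),$$

$$\mathbf{E}H=2\sum_i g_i-\sigma n=b_1+b_2+a-2D(b),\qquad \operatorname{Var}H\le n(\nu+a)\le2L .$$

By (12), (13) and Chebyshev's inequality,

$$Y-1=O_P(b^{-1/2}),\qquad b_1+b_2+a-H=O_P(\sqrt N). \tag{14}$$

In particular, $Y-1$ and $\eta$ are $O_P(N^{-1/2})$.

Next, let $\sigma=1$. For the analysis, draw a second set of labels by the same rule as in the algorithm, but with $k_i$ in place of $k_i^\circ$. Call these the original labels, and let $j_0$ and $\ell_0$ be their counts. By (7), $j_0$ is binomial $(n,\rho)$. Given $y_i$ and the original label of $i$, the variable $b_2|k_i|^2/y_i$ is gamma $(a+1)$ if that label is 3, and gamma $(a)$ otherwise. Given $y=(y_1,\dots,y_n)$, the $k_i$ are independent and symmetric. Consequently,

$$n\,\mathbf{E}\big[|v|^2\mid y\big]\le\frac{n(a+1)}{b_2Y}\le\frac{72}{Y}, \tag{15}$$

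and so $|v|=O_P(n^{-1/2})$.

We can now bound $A_1$. Expanding $\log F$ about $v$ and using Lemma 3, we have

$$\log\frac{F(0)}{F(v)}\ge-\sum_i\frac{2\varepsilon\,k_i\cdot v}{w_i(y_i,k_i)}-\frac{n|v|^2}{8}.$$

By independence and symmetry, the sum has conditional expectation

$$\frac2Y\sum_i\mathbf{E}\Big[\frac{\varepsilon|k_i|^2}{w_i(y_i,k_i)}\,\Big|\,y\Big]\le\frac2Y\sum_i y_i=2 .$$

The symmetry $\kappa\mapsto-\kappa$ in (9) shows that $\mathbf{E}[A_1\mid y]=\mathbf{E}[qF(0)/F(v)\mid y]$. By Jensen's inequality and (15),

$$\mathbf{E}[A_1\mid y]\ge\exp\Big(-2-\frac{9\,(1+\max(1,Y^2))}{Y}\Big).$$

Since $Y\to1$ in probability, $\liminf\mathbf{E}A_1\ge e^{-20}$.

To bound $A_3$, we compare the two sets of labels. By Lemma 3, replacing $k_i$ by $k_i^\circ$ multiplies the probabilities of labels 1 and 2 by a common factor in $[e^{-|v|},e^{|v|}]$. The probabilities of labels 1 and 3 therefore change by at most $|v|$ each. Given the momenta, each count is a sum of $n$ independent indicators. Since $n|v|=O_P(\sqrt n)$, we obtain

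$$j-j_0=O_P(\sqrt n),\qquad \ell-\ell_0=O_P(\sqrt n). \tag{16}$$

Using $\Delta=a+n(2\rho-1)$, we get

$$\chi=\big(2(j-n\rho)+1\big)\eta-\Delta(\sinh\eta-\eta)=O_P(1).$$

Thus $1/A_3$ is tight.

It remains to treat $A_2$, for either value of $\sigma$. Put $\ell_0=0$ when $\sigma=0$. Let $T=b_2\sum_i|k_i|^2/y_i$, which is gamma $(na+\ell_0)$ given $\ell_0$. Then $t=b_1Y+b_2/Y-H+T$, and hence

$$t-N-\ell=(b_1+b_2+a-H)+(T-na-\ell_0)+(\ell_0-\ell)+\Delta(Y-1)+\frac{b_2(Y-1)^2}{Y}.$$

By (13), (14) and (16), each term on the right is $O_P(\sqrt N)$. Also, $N\le N+\ell\le4N$. For each fixed $C$, Stirling's formula shows that $\gamma_{N+\ell}(t)/\gamma^*$ is bounded away from zero on $|t-N-\ell|\le C\sqrt N$ as $N\to\infty$.

So there is a $c>0$ such that eventually $\mathbf{P}\{A_2A_3<c\}\le e^{-20}/2$. Since

$$\mathbf{E}[A_1A_2A_3]\ge c\,\big(\mathbf{E}A_1-\mathbf{P}\{A_2A_3<c\}\big),$$

the acceptance probability does not tend to zero.

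*Case 2: $n$ and $d$ are fixed.* Constants may now depend on $n$ and $d$, and $\asymp$ means equality up to such constant factors. Put $\alpha_i=bm_i$ and $\delta=1/(8n)$. Consider the event that every particle is generated by the first line of (8), with

$$|\xi_i|\le1,\qquad \delta\le Z_i-\alpha_i\le\delta\,(2+\sqrt{\alpha_i}).$$

The probability of the condition on $Z_i$ is a positive continuous function of $\alpha_i\in[0,\infty)$. It has a positive limit at infinity, because $(Z_i-\alpha_i)/\sqrt{\alpha_i}$ then tends to a normal law with mean zero and variance $1/2$, by Laplace's method. Also, $\rho\ge1/65$ by (13). So the probability of the event is bounded away from zero.

On the event,

$$\frac{(Z_i-\alpha_i)^2}{Z_i}\le\frac{\delta^2(8+2\alpha_i)}{\alpha_i+2\delta}\le4\delta,$$

so that $\sum_i(Z_i+\alpha_i^2/Z_i)\le2b\mu+1/2\le2b\mu+b\tau$. With $Z=\sum Z_i$, the inequality of the arithmetic and geometric means gives

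$$b^2S=Z\sum_i\frac{\alpha_i^2}{Z_i}\le\Big(b\mu+\frac{b\tau}2\Big)^2=b^2\Big(1-\frac\tau2\Big)^2 .$$

Since also $S\ge\mu^2$, we have $\tau/2\le1-S\le2\tau$. Furthermore, $b\mu+1/8\le Z\le2b$ and $b\le b\mu+L$, so $Z\asymp b$. It follows that

$$Y=\frac Z{b_1}\asymp1,\qquad t=\frac{b^2(1-S)}{Z}\asymp b\tau\asymp1 .$$

As $j$, $\ell$ and $\Delta$ are bounded, $A_2$ and $A_3$ are bounded away from zero on the event. By (8) and (13), $|v|$ is bounded there too, and Lemma 3 gives $A_1\ge qe^{-n|v|}$. Once more, the acceptance probability does not tend to zero. □

The complete generator uses the method of Section 2 when $n=2$. For $n\ge3$, it runs the algorithm of Section 3 or Section 4, with a fresh and independent tuning step at the start of every iteration.

THEOREM 3. *There is an absolute constant $C$ with the following property. Let $d\ge2$, $n\ge2$, $m_1,\dots,m_n\ge0$, $P\in\mathbb{R}^d$, $E>\sqrt{(\sum_im_i)^2+|P|^2}$ and $\sigma\in\{0,1\}$. Then the output of the complete generator has law exactly $\Pi_\sigma$, and its expected time in the unit cost model, including all set-up, is at most $Cnd$.*

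Proof. The case $n=2$ was settled in Section 2. For $n\ge3$, the iterations are independent and identically distributed. By Theorems 1 and 2, the output has law $\Pi_\sigma$ conditionally on acceptance and on the tuning parameters. It therefore has law $\Pi_\sigma$ conditionally on acceptance alone. By Lemmas 5 and 6, an iteration is accepted with probability at least $c_0/2$. Its expected cost, tuning included, is $O(nd)$, so Wald's identity bounds the expected total cost by $O(nd)$. Finally, the change of frame takes time $O(d)$ per particle if the rotation is replaced by a single reflection. □

The order $nd$ is optimal, since the output consists of $nd$ numbers. The constant $C$ that comes out of the proof is crude, and we have an explicit small bound on the number of iterations only for $\Pi_0$. When many samples are needed for one input, the tuning step should be replaced by a single numerical solution of $D(b)=0$, to which Lemma 6 applies.

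Theorem 1 also gives a way to compute the volume of invariant phase space. With the customary one-particle measure $dp_i/(2E_i)$ and total mass one, the proof of Lemma 1 shows that this volume is $2^{1-n}\pi^NV(1)/\Gamma(N)$. By (6), it is an explicit multiple of $A(b)$. The variable $\gamma_N(t)/\gamma^*$ is an unbiased estimate of $A(b)$ that is generated in expected time $O(n)$. Its relative variance is at most $1/A(b)-1$, which is below $1.85$ for $d\ge3$ and a suitable $b$, whatever the masses and the energy.

## 6. References

R. Arratia and S. DeSalvo, "Probabilistic divide-and-conquer: a new exact simulation method, with integer partitions as an example," *Combinatorics, Probability and Computing*, vol. 25, pp. 324–351, 2016.

A. A. Barker, "Monte Carlo calculations of the radial distribution functions for a proton-electron plasma," *Australian Journal of Physics*, vol. 18, pp. 119–133, 1965.

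O. Barndorff-Nielsen, "Exponentially decreasing distributions for the logarithm of particle size," *Proceedings of the Royal Society of London A*, vol. 353, pp. 401–419, 1977.

F. Becattini and L. Ferroni, "Statistical hadronization and hadronic microcanonical ensemble II," *European Physical Journal C*, vol. 38, p. 225, 2004.

M. M. Block, "Monte Carlo phase space evaluation," *Computer Physics Communications*, vol. 69, p. 459, 1992.

S. J. Brodsky, H.-C. Pauli, and S. S. Pinsky, "Quantum chromodynamics and other field theories on the light cone," *Physics Reports*, vol. 301, pp. 299–486, 1998.

E. Canfield, W. M. Howard, and E. P. Liang, "Inverse Comptonization by one-dimensional relativistic electrons," *Astrophysical Journal*, vol. 323, pp. 565–574, 1987.

L. Devroye, "Random variate generation for the generalized inverse Gaussian distribution," *Statistics and Computing*, vol. 24, pp. 239–246, 2014.

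L. Devroye, "Sampling from the Maxwell-Jüttner distribution," manuscript, McGill University, 2025.

P. A. M. Dirac, "Forms of relativistic dynamics," *Reviews of Modern Physics*, vol. 21, pp. 392–399, 1949.

E. Fermi, "High energy nuclear events," *Progress of Theoretical Physics*, vol. 5, pp. 570–583, 1950.

M. Fradelizi, M. Madiman, and L. Wang, "Optimal concentration of information content for log-concave densities," in: *High Dimensional Probability VII*, pp. 45–60, Birkhäuser, arXiv:1508.04093, 2016.

T. Heimel, O. Mattelaer, and R. Winterhalder, "MadSpace: Event generation for the era of GPUs and ML," arXiv:2602.06895, 2026.

F. James, *Monte Carlo Phase Space*, Report CERN 68-15, Geneva, 1968.

R. Kleiss and W. J. Stirling, "Massive multiplicities and Monte Carlo," *Nuclear Physics B*, vol. 385, pp. 413–432, 1992.

R. Kleiss, W. J. Stirling, and S. D. Ellis, "A new Monte Carlo treatment of multiparticle phase space at high energies," *Computer Physics Communications*, vol. 40, pp. 359–373, 1986.

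M. Mereš, I. Melo, B. Tomášik, V. Balek, and V. Černý, "Generating heavy particles with energy and momentum conservation," arXiv:1101.3339, 2011.

D. Oliinychenko and V. Koch, "Microcanonical particlization with local conservation laws," *Physical Review Letters*, vol. 123, p. 182302, arXiv:1902.09775, 2019.

S. Plätzer, "RAMBO on diet," arXiv:1308.2922, 2013.

A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 34, pp. 335–343, 1973.

H. Robbins and S. Monro, "A stochastic approximation method," *Annals of Mathematical Statistics*, vol. 22, pp. 400–407, 1951.

M. Swisdak, "The generation of random variates from a relativistic Maxwellian distribution," *Physics of Plasmas*, vol. 20, p. 062110, 2013.

K. Werner and J. Aichelin, "Microcanonical treatment of hadronizing the quark-gluon plasma," *Physical Review C*, vol. 52, p. 1584, 1995.

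S. Zenitani, "Loading relativistic Maxwell distributions in particle simulations," *Physics of Plasmas*, vol. 22, p. 042116, 2015.
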